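\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\ph}{\varphi}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\title[Mizohata--Takeuchi Estimates for Almost Every $C^2$ Hypersurface]{Estimates of Mizohata--Takeuchi Type for Almost Every $C^2$ Hypersurface}
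\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $E_\ph$ be the Fourier extension operator for the graph of $\ph:[0,1]^{d-1}\to\R$. The local conjectures of Stein and of Mizohata--Takeuchi bound $\int_{B_R}|E_\ph g|^2w$, up to a factor $R^\epsilon$, in terms of the mass that the weight $w$ gives to unit tubes. They are known to fail by a power of $R$ for every non-flat $C^{2,\beta}$ hypersurface and for a Baire generic $C^2$ hypersurface. We prove that for each fixed weight $w$, both inequalities hold with a loss of only $(\log R)^4$ for almost every $\ph\in C^2$, in the sense of prevalence. The exceptional set depends on $w$. The regularity is sharp: a single weight produces a power loss for all $C^{2,\beta}$ graphs with a point of nonzero Gaussian curvature. We also prove estimates for all weights at once. For almost every $C^2$ curve in the plane the Mizohata--Takeuchi loss is at most $R^{1/4+\epsilon}$, although the exponent $1/3$ is optimal for Baire generic uniformly convex $C^2$ curves. For almost every $C^1$ hypersurface, in every dimension, the loss is $R^\epsilon$.
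\end{abstract}

\maketitle

\section{Introduction}

Let $d\ge2$, $n=d-1$ and $U=[0,1]^n$. The graph of a $C^1$ function $\ph:U\to\R$ is a compact hypersurface in $\R^d$, with extension operator
\[
E_\ph g(x,t)=\int_U g(\xi)\,e\big(x\cdot\xi+t\ph(\xi)\big)\,d\xi,\qquad e(y)=e^{2\pi iy}.
\]
We use $d\xi$ in place of surface measure, which only affects constants. A \emph{weight} is a nonnegative locally integrable function $w$ on $\R^d$. Let $\TT$ be the set of \emph{$1$-tubes}, the $1$-neighborhoods of lines. For $v\in\R^n$ put
\[
\cM w(v)=\sup\{w(T):T\in\TT\text{ is parallel to }(-v,1)\}.
\]
Thus $\cM w(\nabla\ph(\xi))$ is the largest mass of a tube normal to the graph at $\xi$. Wave packets travel along such tubes, which suggests the following two inequalities. See \cite{Stein,BRV,CIW} for their origins.

\begin{conjecture}[Local Stein and Mizohata--Takeuchi]\label{conj}
For all $\epsilon>0$, $R\ge1$, all weights $w$ and all $g\in L^2(U)$,
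\begin{equation}\label{stein}
\int_{B_R}|E_\ph g|^2w\lesssim_{\ph,\epsilon}R^\epsilon\int_U|g(\xi)|^2\,\cM w(\nabla\ph(\xi))\,d\xi,
\end{equation}
and in particular
\begin{equation}\label{mt}
\int_{B_R}|E_\ph g|^2w\lesssim_{\ph,\epsilon}R^\epsilon\sup_{T\in\TT}w(T)\,\|g\|_2^2.
\end{equation}
\end{conjecture}

Write $\mathcal C_\ph(R)$ for the least $C$ such that the left side of \eqref{mt} is at most $C\sup_Tw(T)\|g\|_2^2$ for all $w$ and $g$. Cairo \cite{Cairo} proved that $\mathcal C_\ph(R)\gtrsim\log R$ for every $\ph\in C^2$ that is not affine. The worst case among convex hypersurfaces is now understood. In the next theorem the upper bound is due to Carbery, Iliopoulou and Wang. The matching examples are due to Cairo and Zhang, and Gottlieb Fenves showed that they are topologically generic.

\begin{theorem}[\cite{CIW,CZ,GF}]\label{known}
If $\ph\in C^2(U)$ has positive definite Hessian, then $\mathcal C_\ph(R)\lesssim_{\ph,\epsilon}R^{\frac{d-1}{d+1}+\epsilon}$. For each $\epsilon>0$ and all $\ph$ in a dense $G_\delta$ subset of $C^2(U)$, one has $\mathcal C_\ph(R)\gtrsim R^{\frac{d-1}{d+1}-\epsilon}$ along a sequence $R\to\infty$.
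\end{theorem}

Guth observed that the usual wave packet axioms cannot give a smaller exponent than $\frac{d-1}{d+1}$; see \cite[Section 7]{CIW}. Extra smoothness does not save the conjecture either, by a theorem of Cairo, Gottlieb Fenves, Kova\v c, Oliveira, Zakharov and Zhang.

\begin{theorem}[{\cite[Theorem 1.3 and Lemma 3.5]{Six}}]\label{six}
Let $\ph\in C^{2,\beta}(U)$, $0<\beta\le1$, be non-affine. There is $\alpha>0$ such that for every large $R$ there are a weight $W$ supported in $B_R$, with integral at most $1$ over every line, and a function $g$ with $\|g\|_2=1$, such that $\int|E_\ph g|^2W\ge R^\alpha$.
\end{theorem}

For curved hypersurfaces, the known estimates without a power loss place a condition on the weight. It may be radial \cite{BRV}, constant on slabs \cite{CIW}, or the indicator of a planar semialgebraic set \cite{HWZ}. Our starting point is the theorem of Mulherkar \cite{Mul}. He fixes the hypersurface and keeps each unit ball of $B_R$ independently with probability about $1/R$. This gives a weight of large mass and low tube occupancy, as in \cite{Carbery}, and he shows that it satisfies \eqref{mt} with high probability.

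\subsection{Random Hypersurfaces and Main Results}

In this paper the weight is arbitrary and the hypersurface is random. The results can be stated without reference to a model, using the language of prevalence \cite{HSY}. A Borel subset $\mathcal S$ of a Banach space is \emph{prevalent} if there is a random vector $\Phi$ with compactly supported law such that, for every $\ph_0$, almost surely $\ph_0+\Phi\in\mathcal S$. A property holds for \emph{almost every} $\ph$ if it holds on a prevalent set. In finite dimensions this is the Lebesgue notion. Prevalent sets are dense and are closed under countable intersections.

We write $w_R=w\one_{B_R}$.

\begin{theorem}[Main Theorem]\label{main}
Let $d\ge2$ and let $w$ be any weight on $\R^d$. For almost every $\ph\in C^2(U)$ there is $C=C(\ph,w)$ such that for all $R\ge2$ and all $g\in L^2(U)$,
\[
\int_{B_R}|E_\ph g|^2w\le C(\log R)^4\int_U|g(\xi)|^2\,\cM w_{2R}(\nabla\ph(\xi))\,d\xi .
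\]
\end{theorem}

No curvature is assumed. The hypersurfaces of \cite{CZ,GF} are also random, but they are bent so as to pass through the spectrum of the weight. Theorem \ref{main} shows that in $C^2$ some such dependence is needed.

The exceptional set depends on $w$. However, the proof gives an exponential tail bound, so one can treat large families of weights together.

\begin{corollary}\label{families}
For each $R\in\{2,4,8,\dots\}$ let $\mathcal W_R$ be a family of weights supported in $B_R$ with $\sup_{T\in\TT}w(T)\le1$. Suppose that $\mathcal W_R$ has a subset of $N_R$ elements that is $1$-dense in it for the $L^1$ norm. Then for almost every $\ph\in C^2(U)$ there is $C$ such that for all these $R$, all $w\in\mathcal W_R$ and all $g$,
\[
\int|E_\ph g|^2w\le C(\log R)^3\log(RN_R)\,\|g\|_2^2 .
\]
\end{corollary}

So a construction in which the weight is specified by $R^{o(1)}$ bits cannot give a power loss on all curved $C^2$ hypersurfaces, even if the bits are chosen after seeing the hypersurface. For comparison, the weights in \cite{Cairo,CZ,Six} are built from cubes or lattices of rank $O(\log R)$.

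One might expect Theorem \ref{main} to hold for almost every smooth hypersurface as well. In fact it fails in every class $C^{2,\beta}$, $\beta>0$.

\begin{theorem}\label{universal}
For each $d\ge2$ there is a weight $w$ on $\R^d$, with integral at most $1$ over every line, that has the following property. If $0<\beta\le1$, $\ph\in C^{2,\beta}(U)$ and $\det D^2\ph\not\equiv0$, then there is $c=c(\ph)>0$ such that
\[
\sup_{\|g\|_2=1}\int_{B_R}|E_\ph g|^2w\ge R^{c}\qquad\text{for all large }R.
\]
\end{theorem}

Our last theorem allows the weight to depend on the hypersurface in any way. Let $\TT(\rho,r)$ be the set of cylinders of radius $\rho$ and length $r$.

\begin{theorem}\label{uniform}
Let $d\ge2$ and $s\in\{1,2\}$. For almost every $\ph\in C^s(U)$ the following holds. For all $\epsilon>0$, $R\ge1$, all weights $w$ and all $g$,
\begin{equation}\label{uniformeq}
\int_{B_R}|E_\ph g|^2w\lesssim_{\ph,\epsilon}R^\epsilon\sup_{1\le\rho\le R^{1/s}}\ \sup_{T\in\TT(\rho,\rho^s)}\frac{w(T)}{\rho^{(d-1)/s}}\ \|g\|_2^2 .
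\end{equation}
\end{theorem}

\begin{corollary}\label{exponents}
The following hold for all $\epsilon>0$.
\begin{enumerate}
\item For almost every $\ph\in C^2(U)$ we have $\mathcal C_\ph(R)\lesssim_{\ph,\epsilon}R^{\frac{d-1}4+\epsilon}$. In the plane the loss is $R^{1/4+\epsilon}$.
\item For almost every $\ph\in C^2(U)$,
\[
\int_{B_R}|E_\ph g|^2w\lesssim_{\ph,\epsilon}R^{\frac{d-1}{d+3}+\epsilon}\|g\|_2^2
\]
for all $R\ge1$, all $g$, and all $w$ such that $w(T)\le1+|T|/R$ whenever $T\in\TT(\rho,\rho^2)$ and $1\le\rho\le R^{1/2}$.
\item For almost every $\ph\in C^1(U)$, both \eqref{stein} and \eqref{mt} hold for all weights. Moreover $\|E_\ph g\|_{L^{2d/(d-1)}(B_R)}\lesssim_{\ph,\epsilon}R^\epsilon\|g\|_2$.
\end{enumerate}
\end{corollary}

By part (1) and Theorem \ref{known}, measure and category give different answers for uniformly convex $C^2$ curves. The Baire generic exponent is $1/3$, while the almost sure exponent is at most $1/4$, below Guth's barrier. The hypothesis in part (2) says that $w$ puts no more mass on tubes than Mulherkar's random weights do, up to a logarithm. For this class the estimate of \cite{CIW} has exponent $\frac{d-1}{d+1}$, so part (2) is a gain in every dimension. Random fractal measures with nearly optimal $L^2$ restriction estimates were constructed in \cite{LW}, and restriction to Brownian graphs is studied in \cite{FO}.

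\begin{remark}
We do not prove Conjecture \ref{conj} for any curved $C^2$ hypersurface, since that requires all weights at once. For convex hypersurfaces, part (1) improves on Theorem \ref{known} only when $d=2$. When $d=3$ it gives the same exponent without a curvature assumption. We do not know whether $\mathcal C_\ph(R)\lesssim_{\ph,\epsilon} R^\epsilon$ for almost every $\ph\in C^2(U)$.
\end{remark}

\subsection{Construction of the Random Hypersurface}

Fix $s\in\{1,2\}$, $\ph_0\in C^s(U)$ and $0<\kappa\le1$. Let $\cD_j$ be the set of dyadic cubes $\tau=2^{-j}(k+[0,1)^n)\subset U$ with $k\in\Z^n$. We call $j$ the \emph{generation} of $\tau$, and we call the class of $k$ modulo $3$ its \emph{color}. Put $3\tau=2^{-j}(k+[-1,2)^n)$. Choose $\psi\in C_c^\infty((-1,2)^n)$ with $\psi=1$ on $U$, and let $\psi_\tau(\xi)=\psi(2^j\xi-k)$. Let the variables $\gamma_\tau$ be independent and uniform on $[-1,1]$, and set
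\begin{equation}\label{model}
\ph=\ph_0+\Phi,\qquad \Phi=\kappa\sum_{j\ge0}\frac{2^{-sj}}{(j+1)^2}\sum_{\tau\in\cD_j}\gamma_\tau\psi_\tau .
\end{equation}
Series of this kind are standard in the theory of prevalence; see \cite{FJ}. Generation $j$ contributes $O(\kappa(j+1)^{-2})$ to the $C^s$ norm. Hence $\Phi$ is a continuous function of $(\gamma_\tau)$ for the product topology, and its law has compact support in $C^s(U)$. If $s=2$, $D^2\ph_0>0$ and $\kappa$ is small, then $\ph$ is uniformly convex.

Let $\ph_j$ be obtained from \eqref{model} by keeping only the generations less than $j$, and let $\cF_j$ be the $\sigma$-field generated by the corresponding $\gamma_\tau$. Fix a deterministic bound $V$ for $|\nabla\ph|$ and all $|\nabla\ph_j|$. For $\tau\in\cD_j$ with center $c_\tau$ put $v_\tau=\nabla\ph_j(c_\tau)$. We use three properties of the model.

\begin{itemize}
\item[(P1)] For $\xi\in\tau\in\cD_j$, Taylor's theorem gives $|\nabla\ph(\xi)-v_\tau|\lesssim2^{-(s-1)j}$ and
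\[
|\ph(\xi)-\ph_j(\xi)|+|\ph(\xi)-\ph_j(c_\tau)-v_\tau\cdot(\xi-c_\tau)|\lesssim2^{-sj}.
\]
\item[(P2)] Let $\xi\in[0,1)^n$. Given any collection of variables $\gamma_\tau$ of generations less than $j$, the conditional law of $\ph(\xi)$ has density $\lesssim(j+1)^22^{sj}$. Indeed, one of its independent summands is uniform on an interval of length $2\kappa(j+1)^{-2}2^{-sj}$.
\item[(P3)] For $\tau\in\cD_j$, the restriction of $\ph-\ph_j$ to $\tau$ depends only on the $\gamma_{\tau'}$ of generation at least $j$ with $\tau'\subset3\tau$. The sets $3\tau$, for $\tau\in\cD_j$ of one color, are disjoint.
\end{itemize}

Theorem \ref{main} and Corollary \ref{families} will follow from a tail bound at a single scale.

\begin{proposition}\label{tail}
Let $s=2$. For every weight $w$, every $R\ge2$ and every $\lambda\ge0$, with probability at least $1-e^{-\lambda}$ we have, for all $g\in L^2(U)$,
\[
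\int_{B_R}|E_\ph g|^2w\lesssim(\log R)^3(\log R+\lambda)\int_U|g(\xi)|^2\,\cM w_R(\nabla\ph(\xi))\,d\xi .
\]
The implicit constant does not depend on $w$, $R$ or $\lambda$.
\end{proposition}

\subsection{Reformulation in Terms of Random Matrices}

A \emph{lattice weight} is a function $u:\Z^d\to[0,\infty)$ supported in a finite set $\Lambda$. For a finite positive measure $\mu$ on $\R^d$, define the matrix
\[
S(u,\mu)_{z,z'}=\sqrt{u(z)u(z')}\int e\big((z-z')\cdot\omega\big)\,d\mu(\omega),\qquad z,z'\in\Lambda .
\]
Its quadratic form is $a\mapsto\int|\sum_z\sqrt{u(z)}a_ze(-z\cdot\omega)|^2d\mu(\omega)$. So it is positive semidefinite, and it is linear and monotone in $\mu$. Its trace is $\|u\|_1\mu(\R^d)$. Its norm does not change when $\mu$ is translated, or when $u$ is translated by a lattice vector.

For bounded $h\ge0$, let $\sigma[h]$ be the image of $h\,d\xi$ under $\xi\mapsto(\xi,\ph(\xi))$. We write $\sigma=\sigma[1]$ and $\sigma_\tau=\sigma[\one_\tau]$. By the $TT^*$ identity,
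\begin{equation}\label{TT}
\|S(u,\sigma[h])\|=\sup_{\|g\|_2=1}\sum_zu(z)\,|E_\ph(\sqrt h\,g)(z)|^2 .
\end{equation}
In particular this norm is subadditive in $u$. Lemma \ref{discrete} transfers estimates from lattice weights to weights.

A \emph{$(\rho,r,v)$-tube} is a translate of $\{(x,t):|x+tv|\le\rho,\ |t|\le r\}$. For $r\ge1$ put
\[
\cH_r(u)=\sup\big\{\rho^{-n/s}u(T):\ 1\le\rho\le r^{1/s},\ |v|\le V,\ T\text{ is a }(\rho,\rho^s,v)\text{-tube}\big\}.
\]
Let $r_j=2^{sj}$, and let $\cU_j$ be the set of lattice weights supported in $\{0,\dots,r_j-1\}^d$ with $\cH_{r_j}(u)\le1$. Theorem \ref{uniform} is a statement about the random variables
\[
A_j=\sup_{u\in\cU_j}\|S(u,\sigma)\| .
\]

\begin{proposition}\label{expect}
For $s\in\{1,2\}$ and $J\ge1$ we have $\EE A_J\le\exp\big(C\sqrt J\log(J+1)\big)$.
\end{proposition}

\subsection{Ideas Behind the Proofs}

Take $s=2$ and reveal the hypersurface from coarse scales to fine ones. After $j$ generations, the conditional expectation of $\sigma$ is spread over boxes of width $2^{-j}$ and thickness $4^{-j}$. The matrix attached to one box is controlled by the mass of $w$ on the dual tubes, and so by $\cM w$. Adding up the boxes is normally the hard step. Here they are refined independently, so the matrix Chernoff inequality \cite{Tropp} keeps their sum close to its conditional mean. That mean is the corresponding sum at the previous scale. The errors add over the scales, and only logarithms are lost. This is a matrix-valued version of the spatially independent martingales of Shmerkin and Suomala \cite{SS}.

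The argument also explains the role of $C^2$. The random displacement of a cap must be about as large as its deviation from a plane. On a smoother hypersurface, small caps are close to quadrics, and one weight can anticipate every quadric. This is how Theorem \ref{universal} is deduced from Theorem \ref{six}.

To treat all weights at once, we prove a Chernoff-type inequality that is uniform over diagonal rescalings. The price is that Hilbert--Schmidt norms replace operator norms. For matrices of rank one the inequality is essentially due to Rudelson and Vershynin \cite{RV}. Like their proof and the one in \cite{Mul}, ours combines Maurey's empirical method with chaining, in the tradition of \cite{Bourgain,Talagrand}. At scale $R$ the matrix of a cap has effective rank $R^{(d-1)/2}$, and the square root of this number is the loss in Corollary \ref{exponents}(1).

\subsection{Structure of the Paper}
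\begin{itemize}
\item Section \ref{sectail} proves Proposition \ref{tail}.
\item Section \ref{secexpect} proves the uniform matrix inequality and Proposition \ref{expect}.
\item Section \ref{secmain} deduces the almost sure statements and proves Theorem \ref{universal}.
\item The appendix collects standard tools from probability and Fourier analysis.
\end{itemize}

\textbf{Notation:}
\begin{itemize}
\item $X\lesssim Y$ means $X\le CY$. Constants may depend on $d,\psi,\ph_0,\kappa$ and on any subscripts.
\item $w(T)=\int_Tw$ for a weight, and $u(T)=\sum_{z\in T\cap\Z^d}u(z)$ for a lattice weight.
\item For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm, and $\preceq$ is the semidefinite order.
\item $\mathcal N(\mathcal Y,\epsilon)$ is the least number of $\ell^\infty$ balls of radius $\epsilon$ that cover $\mathcal Y$.
\end{itemize}

\section{Proof of Proposition \ref{tail}}\label{sectail}

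Let $u(z)=w_R(z+[0,1)^d)$. We may assume that $u\ne0$. It is supported in a set $\Lambda\subset[-2R,2R]^d$ of cardinality $P\lesssim R^d$. Choose an integer $J\sim\log R$ with $4^J\ge RP$.

\textbf{An adapted maximal function.} The function $\cM w_R(\nabla\ph)$ depends on all the generations, so we replace it by quantities that are revealed gradually. For $\tau\in\cD_j$ let
\[
m_\tau=2^{-jn}\sup\{u(T):T\text{ is a }(2^j,4^j,v_\tau)\text{-tube}\}.
\]
Let $b_j(\xi)$ be the maximum of $m_\tau$ over the cubes $\tau\ni\xi$ of generation at most $j$. Then $b_j$ is $\cF_j$-measurable, and
\begin{equation}\label{monotone}
0<\max u\le b_0\le b_1\le\cdots .
\end{equation}
If $\xi\in\tau\in\cD_j$, then $|v_\tau-\nabla\ph(\xi)|\lesssim2^{-j}$ by (P1). So a $(2^j,4^j,v_\tau)$-tube lies within $O(2^j)$ of a line parallel to $(-\nabla\ph(\xi),1)$. Its $\sqrt d$-neighborhood is therefore covered by $O(2^{jn})$ $1$-tubes in that direction. Hence
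\begin{equation}\label{bJ}
b_J(\xi)\lesssim\cM w_R(\nabla\ph(\xi)).
\end{equation}
By \eqref{TT}, \eqref{bJ} and Lemma \ref{discrete}, it suffices to prove that with probability at least $1-e^{-\lambda}$,
\begin{equation}\label{goal}
\|S(u,\sigma[1/b_J])\|\lesssim(\log R)^3(\log R+\lambda).
\end{equation}

\textbf{A matrix supermartingale.} We reveal the generations $0,\dots,J$ in order, and within a generation we reveal one color at a time. This takes $I=3^n(J+1)$ steps, some of which may be empty. Let $j(i)$ be the generation treated at step $i$, with $j(0)=0$. Let $\cG_i$ be generated by the variables revealed in the first $i$ steps. Define
\[
Z_i=\EE\big[S(u,\sigma[1/b_{j(i)}])\mid\cG_i\big],\qquad0\le i\le I.
\]
By \eqref{monotone},
\begin{equation}\label{super}
\EE[Z_i\mid\cG_{i-1}]\preceq Z_{i-1}.
\end{equation}

\begin{lemma}\label{split}
There is a deterministic $L\lesssim(\log R)^2$ such that $\|Z_0\|\le L$ and, for $1\le i\le I$,
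\[
Z_i=Z_i'+\sum_\tau Y_\tau .
\]
Here $Z_i'\succeq0$ is $\cG_{i-1}$-measurable, and the $Y_\tau$ are positive semidefinite, have norm at most $L$, and are independent conditionally on $\cG_{i-1}$.
\end{lemma}

\begin{proof}
Fix $i\ge1$ and put $j=j(i)$, so that $\cF_j\subset\cG_{i-1}\subset\cG_i\subset\cF_{j+1}$. We have
\[
Z_i=\sum_{\theta\in\cD_j}S(u,\mu_\theta),\qquad\mu_\theta=\EE\big[\sigma[\one_\theta/b_j]\mid\cG_i\big].
\]
By (P1), $\mu_\theta$ is supported in the $\cF_j$-measurable box
\[
\big\{(\xi,\eta):|\xi-c_\theta|\le C2^{-j},\ |\eta-\ph_j(c_\theta)-v_\theta\cdot(\xi-c_\theta)|\le C4^{-j}\big\}.
\]
Apply (P2) with $j+1$ in place of $j$. Since $b_j\ge m_\theta$ on $\theta$, the measure $\mu_\theta$ has density $\lesssim(j+2)^24^j/m_\theta$ on $\R^d$. Lemma \ref{box}, with $\rho=2^j$ and $r=4^j$, now gives
\[
\|S(u,\mu_\theta)\|\lesssim(j+2)^2 .
\]
The same argument with no conditioning gives $\|Z_0\|\lesssim1$.

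For each cube $\tau$ revealed at step $i$, put $Y_\tau=\sum_{\theta\subset3\tau}S(u,\mu_\theta)$. This sum has at most $3^n$ terms. Let $Z_i'$ be the sum over the remaining $\theta$. The sets $3\tau$ are disjoint and $\psi_\tau$ is supported in $3\tau$. So $Z_i'$ involves none of the variables revealed at step $i$, and $Y_\tau$ involves only $\gamma_\tau$ among them.
\end{proof}

Let $t_i=1/((i+1)L)$. Since $e^{1/(i+1)}-1\le1/i$, we have $(e^{t_iL}-1)/L\le t_{i-1}$ for $i\ge1$. Apply Lemma \ref{chernoff} conditionally on $\cG_{i-1}$, and then use \eqref{super}. We obtain
\[
\EE\big[\tr e^{t_iZ_i}\mid\cG_{i-1}\big]\le\tr\exp\big(t_{i-1}\EE[Z_i\mid\cG_{i-1}]\big)\le\tr e^{t_{i-1}Z_{i-1}} .
\]
Thus $\EE\tr e^{t_IZ_I}\le\tr e^{Z_0/L}\le3P$. By Markov's inequality, with probability at least $1-e^{-\lambda}$,
\[
\|Z_I\|\le(I+1)L\big(\log(3P)+\lambda\big)\lesssim(\log R)^3(\log R+\lambda).
\]

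It remains to remove the conditional expectation. The functions $b_J$ and $\ph_{J+1}$ are $\cG_I$-measurable, and $|\ph-\ph_{J+1}|\lesssim4^{-J}$. Since $b_J\ge\max u$, every entry of $S(u,\sigma[1/b_J])-Z_I$ is $O(R4^{-J})$. The norm of this difference is then $O(PR4^{-J})=O(1)$. This proves \eqref{goal}. \qed

\section{Proof of Proposition \ref{expect}}\label{secexpect}

\subsection{A Matrix Inequality that is Uniform in the Weight}

\begin{theorem}\label{unifmatrix}
Let $\Gamma_1,\dots,\Gamma_N$ be independent, bounded, positive semidefinite random $P\times P$ matrices. Let $\mathfrak D$ be a bounded set of nonnegative diagonal matrices. Suppose that $\|D\Gamma_kD\|_\HS\le H$ for all $k$, all $D\in\mathfrak D$ and all outcomes. Then
\[
\EE\sup_{D\in\mathfrak D}\Big\|\sum_kD\Gamma_kD\Big\|\le2\sup_{D\in\mathfrak D}\Big\|\sum_kD(\EE\Gamma_k)D\Big\|+CH\log^4(2NP),
\]
where $C$ is an absolute constant.
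\end{theorem}

We may take $H=1$. For a fixed outcome, consider the set
\[
\mathcal Y=\Big\{\big(\langle D\Gamma_kDa,a\rangle^{1/2}\big)_{k\le N}:\ D\in\mathfrak D,\ a\in\mathbb C^P,\ \|a\|_2\le1\Big\}\subset[0,1]^N .
\]
The main step is to bound its covering numbers.

\begin{lemma}\label{cover}
For $0<\epsilon\le1$ we have $\log\mathcal N(\mathcal Y,\epsilon)\lesssim\epsilon^{-2}\log^2(2NP/\epsilon)$.
\end{lemma}

\begin{proof}
Delete the coordinates $z$ at which all the $\Gamma_k(z,z)$ vanish. By moving a fixed diagonal factor from the $\Gamma_k$ to the $D$, we may assume that $\max_k\Gamma_k(z,z)=1$ for each $z$. This does not change $\mathcal Y$. Now all entries of the $\Gamma_k$ have modulus at most $1$. The same is true of each $D$, because $D_{zz}^2\Gamma_k(z,z)\le\|D\Gamma_kD\|_\HS\le1$.

Fix $D$ and $a$, and let $y\in\mathcal Y$ be the corresponding point. Put $m=\lceil121/\epsilon^2\rceil$ and
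\[
p_z=\min\big(1,\ m|a_z|^2+1/P\big).
\]
Let $\tilde a$ have independent coordinates, equal to $a_z/p_z$ with probability $p_z$ and to $0$ otherwise. Then $|\tilde a_z|\le P$, and the expected number of nonzero coordinates is at most $m+1$. The coordinates of $\Delta=\tilde a-a$ have mean zero and satisfy $\EE|\Delta_z|^2=|a_z|^2(1-p_z)/p_z\le1/m$.

Let $\tilde a'=a+\Delta'$ be an independent copy of $\tilde a$. Put $T_k=D\Gamma_kD$ and $X_k=\operatorname{Re}\langle T_k\tilde a,\tilde a'\rangle$. The three terms on the right of
\[
\langle T_k\tilde a,\tilde a'\rangle-y_k^2=\langle T_k\Delta,a\rangle+\langle T_ka,\Delta'\rangle+\langle T_k\Delta,\Delta'\rangle
\]
are orthogonal random variables. Since $T_k^2\preceq T_k$, we get
\[
\EE|X_k-y_k^2|^2\le\frac{2\|T_ka\|_2^2}{m}+\frac{\|T_k\|_\HS^2}{m^2}\le\frac{2y_k^2}m+\frac1{m^2}.
\]
So $|X_k-y_k^2|\le5(y_km^{-1/2}+m^{-1})$ with probability at least $9/10$. On this event,
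\begin{equation}\label{estimator}
\big|\sqrt{\max(X_k,0)}-y_k\big|\le10m^{-1/2}.
\end{equation}
To see this, bound the left side by $|X_k-y_k^2|/y_k$ if $y_k\ge m^{-1/2}$, and by $|X_k-y_k^2|^{1/2}$ otherwise.

We now use the median trick. Repeat the experiment $q$ times independently, where $q\sim\log(2N)$ is odd and $2^q10^{-q/2}\le1/(4N)$. Let $\hat y_k$ be the median of the $q$ values of $\sqrt{\max(X_k,0)}$. If $|\hat y_k-y_k|>10m^{-1/2}$, then \eqref{estimator} fails in more than half of the trials. This has probability at most $1/(4N)$. Also, with probability at least $3/4$, the $2q$ sampled vectors have at most $8q(m+1)$ nonzero coordinates in total. So there is an outcome in which this sparsity bound holds and $\|\hat y-y\|_\infty\le10m^{-1/2}$.

Since $X_k=\operatorname{Re}\langle\Gamma_kD\tilde a,D\tilde a'\rangle$, the point $\hat y$ is determined by the $2q$ vectors $D\tilde a$, $D\tilde a'$, with no further reference to $D$. Their coordinates have modulus at most $P$. Round the real and imaginary parts toward zero to multiples of $1/(4mP^3)$. This changes each $X_k$ by at most $1/m$, and so changes each $\hat y_k$ by at most $m^{-1/2}$.

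Thus $y$ is within $11m^{-1/2}\le\epsilon$ of a point determined by the positions and rounded values of at most $8q(m+1)$ coordinates. For each of these there are $O(qP\cdot m^2P^8)$ possibilities. Taking logarithms proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unifmatrix}]
Let $A=\sup_D\|\sum_kD\Gamma_kD\|=\sup_{y\in\mathcal Y}\sum_ky_k^2$, and let $\bar A$ be the supremum on the right side of the theorem. Let $\varepsilon_k$ be independent random signs. Symmetrization gives
\[
\EE A\le\bar A+2\,\EE\sup_{y\in\mathcal Y}\Big|\sum_k\varepsilon_ky_k^2\Big| .
\]
Condition on the $\Gamma_k$. The set $\mathcal Y$ contains $0$, and for $y,y'\in\mathcal Y$ we have
\[
\Big(\sum_k\big(y_k^2-(y_k')^2\big)^2\Big)^{1/2}\le2\sqrt A\,\|y-y'\|_\infty .
\]
Dudley's inequality therefore gives
\[
\EE_\varepsilon\sup_{y\in\mathcal Y}\Big|\sum_k\varepsilon_ky_k^2\Big|\lesssim\sqrt A\int_0^1\sqrt{\log\mathcal N(\mathcal Y,\epsilon)}\,d\epsilon\lesssim\sqrt A\,\log^2(2NP).
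\]
Here we used Lemma \ref{cover} for $\epsilon\ge1/N$, and the trivial bound $\mathcal N(\mathcal Y,\epsilon)\le(2/\epsilon)^N$ for $\epsilon<1/N$. Hence $\EE A\le\bar A+C\log^2(2NP)\sqrt{\EE A}$. Since $A\le N$, the theorem follows.
\end{proof}

\subsection{Induction on Scales}

\begin{lemma}\label{step}
For integers $j\ge0$ and $h\ge1$,
\[
\EE A_{j+h}\lesssim(j+1)^2\,\EE A_j+2^{2dh}(j+h)^4 .
\]
\end{lemma}

\begin{proof}
Put $\rho=2^j$, $r=r_j=\rho^s$ and $K=2^{sh}$, so that $r_{j+h}=Kr$. Let $u\in\cU_{j+h}$ and $\tau\in\cD_j$.

We first estimate the matrix of one cap. By Lemma \ref{local}(2), at scale $Kr$, we may replace $\sigma_\tau$ by a measure of density $Kr$. By (P1), that measure lives in a box of width $O(1/\rho)$, thickness $O(1/r)$ and slope $v_\tau$. Each $(\rho,r,v_\tau)$-tube has mass at most $\rho^{n/s}$, so Lemma \ref{box} gives
\[
\|S(u,\sigma_\tau)\|\lesssim K\rho^{n/s-n}.
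\]
The support of $u$ is covered by $O(K^d(r/\rho)^n)$ tubes with parameters $(\rho,r,0)$. Therefore
\[
\tr S(u,\sigma_\tau)=\rho^{-n}\|u\|_1\lesssim K^d\rho^{n(s-1)+n/s-n}.
\]
For a positive semidefinite matrix, $\|S\|_\HS^2\le\|S\|\tr S$. Since $2/s+s-3=0$ for $s\in\{1,2\}$, we conclude that
\[
\|S(u,\sigma_\tau)\|_\HS^2\lesssim K^{d+1}\rho^{n(2/s+s-3)}=K^{d+1}.
\]

Now condition on $\cF_j$. Write $S(u,\sigma_\tau)=D\Gamma_\tau D$, where $D$ is the diagonal matrix with entries $\sqrt{u(z)}$ and $\Gamma_\tau$ does not depend on $u$. By (P3), the $\Gamma_\tau$ of one color are conditionally independent. Apply Theorem \ref{unifmatrix} to each of the $3^n$ colors, with $N\le2^{jn}$ and $P=r_{j+h}^d$. With $\bar\sigma=\EE[\sigma\mid\cF_j]$, this gives
\begin{equation}\label{onestep}
\EE[A_{j+h}\mid\cF_j]\lesssim\sup_{u\in\cU_{j+h}}\|S(u,\bar\sigma)\|+K^d(j+h)^4 .
\end{equation}

By (P1) and (P2), the measure $\bar\sigma$ has density $\lesssim(j+1)^2r$ and is supported where $\xi\in U$ and $|\eta-\ph_j(\xi)|\lesssim1/r$. On this set we also have $|\eta-\ph(\xi)|\lesssim1/r$, whatever the values of the later variables. So $\bar\sigma$ is at most $C(j+1)^2$ times a sum of $O(1)$ vertical translates of the measure $\sigma^{(r)}$ of Lemma \ref{local}. Part (1) of that lemma gives
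\[
\|S(u,\bar\sigma)\|\lesssim(j+1)^2\sup_Q\|S(u\one_Q,\sigma)\|\le(j+1)^2A_j ,
\]
where $Q$ ranges over translates of $[0,r)^d$. The last inequality holds because each $u\one_Q$ is a lattice translate of an element of $\cU_j$. Insert this in \eqref{onestep} and take expectations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{expect}]
Clearly $A_0\le1$. Let $h=\lceil\sqrt J\rceil$. We can go from $0$ to $J$ in at most $h$ steps, each of length at most $h$. Lemma \ref{step} then gives
\[
\EE A_J\le(CJ^2)^h\big(1+Ch2^{2dh}J^4\big)\le\exp\big(C'\sqrt J\log(J+1)\big).\qedhere
\]
\end{proof}

\section{Proofs of the Main Results}\label{secmain}

\subsection{The Almost Sure Estimates}

Consider any inequality in Theorems \ref{main} and \ref{uniform} or Corollaries \ref{families} and \ref{exponents}. Once the constant, $\epsilon$, $R$, $g$ and a compactly supported weight are fixed, both sides are continuous in $\ph\in C^1(U)$. So the sets of $\ph$ in those statements are countable intersections of $F_\sigma$ sets, and in particular they are Borel. Since $\ph_0$ is arbitrary, it is enough to prove each statement almost surely for the model \eqref{model}.

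\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{families}]
Apply Proposition \ref{tail} with $R=2^k$ and $\lambda=\log R$. By the Borel--Cantelli lemma, almost surely its conclusion holds for all large $k$. For each of the remaining $k$ it holds almost surely with some finite $\lambda$. Rounding a general $R$ up to a power of $2$ gives Theorem \ref{main}.

For the corollary, apply the proposition to each element of the $1$-dense subset, with $\lambda=\log(RN_R)$, and argue in the same way. Since $|E_\ph g|\le\|g\|_2$, changing the weight by at most $1$ in $L^1$ changes $\int|E_\ph g|^2w$ by at most $\|g\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
By Proposition \ref{expect}, almost surely $\sum_J2^{-\epsilon J}A_J<\infty$ for every $\epsilon>0$. Fix such a $\ph$. Given $r\ge1$, choose $J$ with $r_J\le r<r_{J+1}$. A cube of side $4r$ is covered by $O(1)$ lattice cubes of side $r_J$. Hence every lattice weight $u$ supported in a cube of side $4r$ satisfies
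\begin{equation}\label{latticeunif}
\|S(u,\sigma)\|\lesssim A_J\cH_r(u)\lesssim_{\ph,\epsilon}r^\epsilon\,\cH_r(u).
\end{equation}
Take $r=R$ and $u(z)=w_R(z+[0,1)^d)$. If $\rho\ge1$ and $|v|\le V$, then the $\sqrt d$-neighborhood of a $(\rho,\rho^s,v)$-tube is covered by $O(1)$ members of $\TT(\rho,\rho^s)$. So $\cH_R(u)$ is at most a constant times the supremum in \eqref{uniformeq}. Now use \eqref{TT} and Lemma \ref{discrete}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{exponents}]
(1) A member of $\TT(\rho,\rho^2)$ is covered by $O(\rho^n)$ $1$-tubes, and $\rho^{n/2}\le R^{n/4}$ for $\rho\le R^{1/2}$.

(2) Let $u$ be as in the preceding proof, and let $r=R^{4/(d+3)}$. The hypothesis on $w$ gives
\[
\cH_r(u)\lesssim\sup_{1\le\rho\le r^{1/2}}\rho^{-n/2}\big(1+\rho^{n+2}/R\big)\le1+r^{(d+3)/4}/R=2 .
\]
Cut the support of $u$ into $O(R/r)$ horizontal slabs of thickness $r$. On each slab apply both parts of Lemma \ref{local}, and then \eqref{latticeunif}. We get
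\[
\|S(u,\sigma)\|\lesssim_{\ph,\epsilon}R^\epsilon\,\frac Rr=R^{\frac{d-1}{d+3}+\epsilon}.
\]
Lemma \ref{discrete} completes the proof of this part.

(3) A member of $\TT(\rho,\rho)$ is covered by $O(\rho^n)$ $1$-tubes in any prescribed direction. So for $s=1$ the supremum in \eqref{uniformeq} is $\lesssim\inf_v\cM w(v)$. This gives \eqref{stein} and \eqref{mt}. By H\"older's inequality the same supremum is $\lesssim\|w\|_d$, and the last assertion follows by duality.
\end{proof}

\subsection{Comparison with Smoother Hypersurfaces}

We now prove Theorem \ref{universal}. The weight will be a sum of rescaled counterexamples for quadrics, one for each slope in a fine grid. The Hessian that is attacked changes rapidly with the slope, whereas the Hessian of a $C^{2,\beta}$ function changes slowly. So the two must nearly agree somewhere.

\textbf{The weight.} Apply Theorem \ref{six} to the finitely many forms $q(\eta)=\frac12\sum_{i\le n}\pm\eta_i^2$. There is $\alpha>0$ such that, for each $q$ and each large $K=2^k$, there are a weight $W_{q,K}$ supported in $B_K$, with all line integrals at most $1$, and a unit vector $g_{q,K}\in L^2(U)$, with
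\begin{equation}\label{seed}
\int|E_qg_{q,K}|^2W_{q,K}\ge K^\alpha .
\end{equation}

Fix an integer $m\ge1$ and such a $K$. Put
\[
\delta=K^{-m},\qquad\rho=\delta^{-d},\qquad\mathcal V=\{v\in\delta\Z^n:|v|\le m\}.
\]
List as $H_1,\dots,H_M$ the invertible symmetric $n\times n$ matrices $H$ with entries in $K^{-d-2}\Z$ and $\|H\|,\|H^{-1}\|\le m$. Then $1\le M\lesssim_mK^{(d+2)n^2}$. For $v\in\mathcal V$ let $H(v)=H_i$, where $i\equiv v_1/\delta\pmod M$. Choose one of the forms $q=q_v$ and a matrix $G=G_v$ such that
\[
\tfrac12\,\zeta\cdot H(v)\zeta=q(G\zeta),\qquad\|G\|,\|G^{-1}\|\le\sqrt m .
\]
Define
\[
L_v(x,t)=\big(\rho^{-1}G^{-T}(x+tv),\ \rho^{-2}t\big),\qquad w_v=\rho^{-2}\,W_{q,K}\circ L_v,\qquad w^{m,K}=\sum_{v\in\mathcal V}w_v .
\]
The weight $w^{m,K}$ is supported in the ball of radius $3mK\rho^2=3mK^{2md+1}$.

We claim that its line integrals are $O_m(1)$. If the line $\ell$ has unit direction $(p,p_d)$, then
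\[
\int_\ell w_v\le\frac{\rho^{-2}}{|L_v(p,p_d)|}\lesssim_m\frac1{\rho|p+p_dv|+|p_d|}.
\]
Note that $|\mathcal V|\lesssim_m\delta^{-n}$. If $|p_d|\le1/(4m)$, then $|p+p_dv|\ge1/2$ for all $v\in\mathcal V$, and the sum over $v$ is $\lesssim_m\delta^{-n}/\rho\le1$. Otherwise, at most one $v$ has $|v+p/p_d|<\delta/2$. It contributes $O_m(1)$, and the others contribute $\lesssim_m\delta^{-n}/(\rho\delta)=1$ in total. This proves the claim.

We can therefore choose $c_m>0$ so that
\[
w=\sum_{m\ge1}c_m\sum_{k\text{ large}}k^{-2}\,w^{m,2^k}
\]
has integral at most $1$ over every line. By Fubini's theorem it is locally integrable.

\textbf{The lower bound.} Let $\ph\in C^{2,\beta}(U)$, and let $\xi_*$ be an interior point at which $H_*=D^2\ph(\xi_*)$ is invertible. Then $\nabla\ph$ is a bi-Lipschitz map from a neighborhood of $\xi_*$ onto a neighborhood of $v_*=\nabla\ph(\xi_*)$. Fix an integer $m$ with
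\[
m>2\max\big(|v_*|,\|H_*\|,\|H_*^{-1}\|\big),\qquad\beta\big(m-(d+2)n^2\big)\ge d+2 .
\]
From now on, constants may depend on $\ph$ and $m$, and $K$ is large.

Some $H_i$ is within $O(K^{-d-2})$ of $H_*$. By periodicity, there is $v\in\mathcal V$ with $H(v)=H_i$ and
\[
|v-v_*|\lesssim M\delta\lesssim K^{-(d+2)/\beta}.
\]
Choose $\xi_0$ with $\nabla\ph(\xi_0)=v$ and $|\xi_0-\xi_*|\lesssim M\delta$. The set $\xi_0+\rho^{-1}G^{-1}U$ lies in $U$, within $O(M\delta)$ of $\xi_*$. On this set $\|D^2\ph-H(v)\|\lesssim K^{-d-2}$. By Taylor's theorem, the function
\[
\tilde\ph(\eta)=\rho^2\big(\ph(\xi_0+\rho^{-1}G^{-1}\eta)-\ph(\xi_0)-v\cdot\rho^{-1}G^{-1}\eta\big),\qquad\eta\in U,
\]
satisfies $\|\tilde\ph-q\|_\infty\lesssim K^{-d-2}$.

Define $g$ by $g(\xi_0+\rho^{-1}G^{-1}\eta)=(\rho^n|\det G|)^{1/2}g_{q,K}(\eta)$ for $\eta\in U$, and $g=0$ elsewhere. Then $\|g\|_2=1$ and
\[
|E_\ph g|^2=(\rho^n|\det G|)^{-1}\,|E_{\tilde\ph}g_{q,K}|^2\circ L_v .
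\]
Since $|\det L_v|^{-1}=\rho^{n+2}|\det G|$, a change of variables gives
\[
\int|E_\ph g|^2w_v=\int|E_{\tilde\ph}g_{q,K}|^2W_{q,K}.
\]
On $B_K$ the functions $E_{\tilde\ph}g_{q,K}$ and $E_qg_{q,K}$ are bounded by $1$ and differ by $O(K^{-d-1})$. Also $\|W_{q,K}\|_1\lesssim K^{d-1}$. By \eqref{seed}, the last integral is at least $K^\alpha/2$.

Given a large $R$, take the largest $K=2^k$ with $3mK^{2md+1}\le R$. Then
\[
\int_{B_R}|E_\ph g|^2w\ge\tfrac12c_mk^{-2}K^\alpha\ge R^c,\qquad c=\frac\alpha{4md+2}.
\]
This proves Theorem \ref{universal}. \qed

\section{Appendix}

\subsection{Tools from Probability}

Section \ref{secexpect} uses two classical facts; see \cite[Chapters 6 and 8]{Vershynin}. Let $\varepsilon_k$ be independent random signs. \emph{Symmetrization} states that for independent bounded random functions $F_k$, independent of the signs,
\[
\EE\sup_f\Big|\sum_k\big(F_k(f)-\EE F_k(f)\big)\Big|\le2\,\EE\sup_f\Big|\sum_k\varepsilon_kF_k(f)\Big| .
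\]
\emph{Dudley's inequality} states that if $0\in\mathcal X\subset\R^N$ and $\mathcal X$ can be covered by $\mathcal N_2(\epsilon)$ Euclidean balls of radius $\epsilon$, then
\[
\EE\sup_{x\in\mathcal X}\Big|\sum_k\varepsilon_kx_k\Big|\lesssim\int_0^\infty\sqrt{\log\mathcal N_2(\epsilon)}\,d\epsilon .
\]

Section \ref{sectail} uses the following form of Tropp's matrix Chernoff bound.

\begin{lemma}\label{chernoff}
Let $Z=Z'+\sum_kY_k$, where $Z'\succeq0$ is deterministic and the $Y_k$ are finitely many independent positive semidefinite random matrices of norm at most $L$. If $t>0$ and $t'\ge(e^{tL}-1)/L$, then $\EE\tr e^{tZ}\le\tr e^{t'\EE Z}$.
\end{lemma}

\begin{proof}
For a fixed Hermitian $B$ and a random Hermitian $X$, Lieb's concavity theorem gives $\EE\tr e^{B+X}\le\tr\exp(B+\log\EE e^X)$; see \cite[Corollary 3.3]{Tropp}. Applying this to one summand at a time, we get
\[
\EE\tr e^{tZ}\le\tr\exp\Big(tZ'+\sum_k\log\EE e^{tY_k}\Big).
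\]
On $[0,L]$ we have $e^{ty}\le1+t'y$. Since the logarithm is operator monotone,
\[
\log\EE e^{tY_k}\preceq\log(1+t'\EE Y_k)\preceq t'\EE Y_k .
\]
Also $tZ'\preceq t'Z'$. The lemma follows because $\tr\exp$ is monotone.
\end{proof}

\subsection{Tools from Fourier Analysis}

The next three lemmas are deterministic forms of the uncertainty principle. Their constants depend on $\ph$ only through a bound for its $C^1$ norm. The first uses a Taylor expansion, as in \cite[Section 3]{Mul}.

\begin{lemma}[Passing to the lattice]\label{discrete}
Let $u(z)=w_R(z+[0,1)^d)$, and let $b\ge0$ be a function on $U$. If $\sum_zu(z)|E_\ph g(z)|^2\le\int|g|^2b$ for all $g$, then $\int_{B_R}|E_\ph g|^2w\lesssim\int|g|^2b$ for all $g$.
\end{lemma}

\begin{proof}
Write $\omega=(\xi,\ph(\xi))$. Expanding $e(y\cdot\omega)$ in a power series gives
\[
\sup_{y\in[0,1)^d}|E_\ph g(z+y)|\le\sum_\nu\frac{(2\pi)^{|\nu|}}{\nu!}\,|E_\ph(\omega^\nu g)(z)|,
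\]
where $\nu$ ranges over multi-indices. Take the $\ell^2(u)$ norm, and use Minkowski's inequality and the bound $|\omega^\nu|\le C^{|\nu|}$.
\end{proof}

\begin{lemma}[One box]\label{box}
Suppose that $\mu$ has density at most $A$ and is supported in a translate of $\{(\xi,\eta):|\xi|\le C_0/\rho,\ |\eta-v\cdot\xi|\le C_0/r\}$. Then
\[
\|S(u,\mu)\|\lesssim_{C_0}\frac A{\rho^nr}\,\sup\{u(T):T\text{ is a }(\rho,r,v)\text{-tube}\}.
\]
\end{lemma}

\begin{proof}
We may center the box at the origin. Choose an integrable $\chi\ge0$, with Fourier transform supported in $B_1$, such that $\chi\ge1$ on $\{|\xi|\le C_0,\ |\eta|\le C_0\}$. By monotonicity we may replace $\mu$ by $A\chi(\rho\xi,r(\eta-v\cdot\xi))\,d\xi\,d\eta$. The Fourier transform of this measure is $O(A\rho^{-n}r^{-1})$, and it vanishes outside the $(\rho,r,v)$-tube $T_0$ centered at the origin. So the corresponding matrix satisfies
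\[
\sum_{z'}|S_{z,z'}|\sqrt{u(z')}\lesssim A\rho^{-n}r^{-1}\,u(z+T_0)\sqrt{u(z)} .
\]
Apply Schur's test on the support of $u$.
\end{proof}

\begin{lemma}[Localization]\label{local}
For $r\ge1$ and a cube $\tau\subset U$, let $\sigma_\tau^{(r)}$ be $r$ times Lebesgue measure on $\{(\xi,\eta):\xi\in\tau,\ |\eta-\ph(\xi)|\le1/(4r)\}$. Write $\sigma^{(r)}=\sigma_U^{(r)}$.
\begin{enumerate}
\item For every lattice weight $u$ we have $\|S(u,\sigma^{(r)})\|\lesssim\sup_Q\|S(u\one_Q,\sigma)\|$, where $Q$ ranges over the translates of $[0,r)^d$.
\item If $u$ is supported in a slab $t_0\le t\le t_0+r$, then $\|S(u,\sigma_\tau)\|\lesssim\|S(u,\sigma_\tau^{(r)})\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $Q_0=[0,r)^d$ and $F=r^{-d}|\widehat{\one_{Q_0}}|^2$. Then $F\gtrsim r^d$ on $[-\frac1{2r},\frac1{2r}]^d$. Since $\ph$ is Lipschitz, a cube of side $1/r$ centered at a point in the support of $\sigma^{(r)}$ has $\sigma$-measure $\gtrsim r^{-n}$. Hence $\sigma^{(r)}\lesssim\sigma*F$. The Fourier transform of $F$ at $z$ is $r^{-d}|Q_0\cap(Q_0+z)|$, so
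\[
S(u,\sigma*F)=r^{-d}\int_{\R^d}S(u\one_{Q_0+y},\sigma)\,dy .
\]
At a vector $a$, the quadratic form of the integrand is at most $\|S(u\one_{Q_0+y},\sigma)\|\,\|a\one_{Q_0+y}\|_2^2$. It remains to note that $r^{-d}\int\|a\one_{Q_0+y}\|_2^2\,dy=\|a\|_2^2$.

(2) Choose a real Schwartz function $\chi$ on $\R$ with $\hat\chi=1$ on $[-1,1]$. The signed measure $\one_\tau(\xi)\,r\chi(r(\eta-\ph(\xi)))\,d\xi\,d\eta$ has the same Fourier transform as $\sigma_\tau$ where $|t|\le r$, so it defines the same matrix. It is bounded above by the sum over $k\in\Z$ of $C(1+k^2)^{-1}$ times the translate of $\sigma_\tau^{(r)}$ by $(0,k/(2r))$. Monotonicity and translation invariance give the claim.
\end{proof}

\end{document}
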